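# Ownership Inference for Affine Programs with Nested Arrays: Decidable with Ghost Parameters, Undecidable Without

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujiwara, Matsushita, Suenaga, and Igarashi verify programs with pointer arithmetic and nested arrays using types in which fractional ownership depends on array indices. They infer ownership from three fixed templates, so their inference is incomplete. We study the inference problem itself for *affine* programs. These are terminating loop nests, of any array depth, whose branches, offsets, and sizes are affine and which store a row at most once, in the function that allocates it.

If functions may be duplicated and given ghost integer parameters, the existence of rational-valued ownership functions is decidable. Suppose also that the alias annotations are correct and return every derived pointer to its source within each loop iteration. Then we decide typability of the assertion-free program in the unchanged system of Fujiwara et al., again allowing ghost parameters, and we compute a derivation. Without duplication and ghost parameters, both problems are undecidable, even for memory-safe programs with one input and no recursion. The positive results rest on a characterization of ownership as the absence of races between pointers.

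## 1 Introduction

Ownership refinement types support strong updates by attaching a fraction to each pointer: a read needs a positive fraction, and a write needs 1. In ConSORT [2] each fraction is a single number, so inferring ownership means solving finitely many linear constraints. Tanaka et al. [3] let the fraction depend on an array index. Fujiwara et al. [1] let it depend on the indices of enclosing arrays too.

The unknowns are then functions on integer tuples, and the constraints form an infinite linear program. Both implementations look for a solution built from intervals with linear endpoints. When this search fails, the user cannot tell whether the program or the template is at fault.

```
copy(n, a, b) {
  ifnp n then 0 else {
    r = *a;  s = *b;  v = *r;  s := v;
    alias(r = *a);  alias(s = *b);
    a' = a ⊞ 2;  b' = b ⊞ 2;
    d = copy(n - 1, a', b');
    alias(a' = a ⊞ 2);  alias(b' = b ⊞ 2);  0 } }
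```
*Figure 1. Copying the first entry of every second row.*

Consider Figure 1, called with b = a ⊞ k on a sufficiently large matrix with distinct rows. For k = 1, the pointer b must fully own an entry of every second row and leave a share of the rows in between to a. Interval templates cannot alternate in this way. For even k with |k| < 2n, no ownership works at all. Some cell is read through a and written through b, and no annotation connects the two pointers between these accesses.

We call the second situation a *race*, although the program is sequential. On a run without failures, races turn out to be the only obstacle to ownership. For affine programs, we compute the set of inputs with a race as a Presburger formula. When all runs are free of races and failures, we construct the ownership.

The construction lets types mention the program's inputs and loop counters, which are passed as ghost parameters. This supplies a form of the polymorphism that Tanaka et al. left for future work [3, §4.3]. Without it, the problem is undecidable.

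### Contributions

Throughout, programs terminate, functions return integers, and branches, offsets, and sizes do not depend on loaded or returned values. We study the ownership phase of inference, so assertions are erased.

- A failure-free run admits rational ownership exactly when it has no race, at any array depth (Theorem 3.3).
- For affine programs with ghost parameters, the existence of rational ownership functions is decidable (Theorem 4.4).
- For affine programs that are also *bracketed* (Definition 4.2) and have correct alias annotations, typability in [1] with ghost parameters is decidable. A derivation with Presburger guards can be computed (Theorem 4.5).
- Without ghost parameters, both problems are undecidable (Theorem 5.1). With them, the first becomes undecidable if rows may be stored repeatedly (Theorem 5.2).

### Organization

Section 2 fixes the language, and Section 3 relates its type system to races. Section 4 gives the inference procedure, and Section 5 gives the negative results. Sections 6–8 discuss scope and related work and conclude. All proofs are in the appendix.

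## 2 Target Language

### 2.1 Syntax

We use the language of [1] without its general let expression, and we write `x = …; e` for `let x = … in e`.

```
e ::= x | s; e | ifnp x then e else e
s ::= x = n | x = y - z | x = null | x = alloc z | x = y ⊞ z
    | x = *y | x := y | alias(x = y ⊞ z) | alias(x = *y)
    | x = f(y1, …, yk)
```

Variables are immutable, `ifnp x` tests x ≤ 0, and ⊞ adds an offset to a pointer. Programs are simply typed, and functions return integers. The *depth* of a type is its number of `ref` constructors.

As in [1], the arguments of a call are distinct, as are the two pointers in an alias statement. Integer arguments are fresh copies. Examples omit these copies and use affine expressions freely.

Integer variables are divided into *control* and *data* variables. A control variable is a designated parameter, a constant, or a difference of control variables. Branch conditions, offsets, allocation sizes, and arguments for control parameters must be control variables. Every function has at least one control parameter. The function `main` is never called, and its parameters, the *inputs*, are all control parameters.

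### 2.2 Operational Semantics

A pointer is null or consists of a block and an offset. The statement `x = alloc z` creates a new block with cells 0, …, z−1, filled with zeros or nulls. An alias statement checks its equation. A run *fails* if such a check fails or if it accesses memory through a null or out-of-bounds pointer.

Until a failure, the sequence of program points depends only on the control variables. We assume that this sequence, continued regardless of failures, is finite for every input. A run that does not fail is *normal*. Step t of a run leads from time t to time t+1. Calls and returns count as steps.

## 3 Type System

### 3.1 Types

The types of [1] are

τ ::= {ν : int | φ} | Πi.(τ ref^r).

An *ownership term* r is a finite list φ₁ ⇒ q₁, …, φₖ ⇒ qₖ of guarded rationals in [0,1], with default value 0. Guards may mention integer variables and enclosing indices. A pointer type of depth d thus assigns a fraction to each index sequence of length 1, …, d. Well-formedness requires that below a zero fraction all fractions are zero and all refinements are trivial.

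Each function has one type, which gives the types of its parameters on entry and on return. We call a program *typable* if its definitions are derivable by the rules of [1] with unconstrained inputs. By the soundness theorem [1, Theorem 3.1], a run of a typable program can fail only at an alias check.

### 3.2 Ownership Flows

Fix a normal run. A variable is *live* if it is in scope in some activation on the stack and is not an argument of a call in progress. A *slot* x[κ] at time t consists of a live pointer variable x and a nonempty index sequence κ no longer than the depth of x.

The typing rules group slots into *junctions*. A junction of step t has inputs at time t and outputs at time t+1. In the table, κ is nonempty, ι may be empty, and there is one junction for each choice of indices.

| Step | Inputs → outputs | Side condition |
|---|---|---|
| `x = y ⊞ z` | y[(i+z)ι] → y[(i+z)ι], x[iι] | |
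| `alias(x = y ⊞ z)` | x[iι], y[(i+z)ι] → x[iι], y[(i+z)ι] | |
| `x = *y` | y[0κ] → y[0κ], x[κ] | y[0] is positive |
| `alias(x = *y)` | x[κ], y[0κ] → x[κ], y[0κ] | y[0] is positive |
| `x := y` | y[κ] → y[κ], x[0κ] | x[0] is 1 |
| `x = alloc z` | the constant 1 → x[i], for 0 ≤ i < z | |
| call passing y for parameter p | y[κ] → p[κ] | |
| the matching return | p[κ] → y[κ] | |

A slot that exists at both times and is not a listed output has a junction from itself to itself.

**Definition 3.1.** A *flow* assigns a rational in [0,1] to every slot so that:

- **(F1)** At each junction, the outputs sum to at most the inputs. A slot that is the output of no junction has value 0.
- **(F2)** The side condition of step t holds at time t.
- **(F3)** If x[κj] is positive, then x[κ] is positive at the same time.

A program has an *ownership typing* if all its runs are normal and carry flows that are uniform in the following sense. For x in the running activation, the value of x[κ] depends only on x, κ, the program point, and the control parameters of that activation.

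An ownership typing may use arbitrary rational-valued functions, as in [3]. The terms of [1] are the definable functions with finitely many values.

**Proposition 3.2.**

1. If P is typable, every normal run has a flow. At each return, its values on the parameters are those of the function's output type at the actual integer arguments.
2. Suppose P has an ownership typing given by ownership terms with Presburger guards. Suppose also that the control arguments with which each function is called form a Presburger set. Then P is typable using Presburger formulas, and the derivation is computable from these data.

### 3.3 Races

A slot x[i₁…iₖ] is evaluated by shifting x by i₁, loading, shifting by i₂, and so on. If this ends at an allocated cell c, the slot is a *holder* of c.

Suppose step t is `x := y` and writes c. A holder at time t is *stale* if it differs from x[0] and either it or one of its prefixes holds c.

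The *holder graph* G has the holders at all times as its vertices. It has an edge from each non-stale holder that is an input of a junction to each output of that junction. Inspection of the table shows that these outputs hold the same cell. For alias statements, this uses the fact that the run is normal.

Some vertices are *accesses*:

- y[0] just before `x = *y` or `alias(x = *y)` is a *read*.
- x[0] just before `x := y` is a *write*.
- Each holder x[i] just after `x = alloc z` is a write, called the *allocation* of its cell.

Two accesses to one cell at one time are the same vertex. A *race* is a pair of accesses to one cell, at least one of them a write, with no path from the earlier to the later. Let U be the set of vertices on paths between accesses, including paths of length zero.

**Theorem 3.3.** A normal run has a flow if and only if it has no race. In that case, some flow is positive exactly on U. Moreover, U contains every holder that is positive in some flow and has a path to an access.

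Condition (F3) couples a cell with every cell reachable from it, so one might expect nesting to add further obstacles. The theorem shows that it adds none. The reason is that ownership of a row enters and leaves an outer pointer only at accesses to the outer cell.

## 4 Type Inference

### 4.1 Affine Programs and Ghost Parameters

**Definition 4.1.** A program is *affine* if:

- **(A1)** Its call graph is acyclic apart from self-calls, and each function has at most one self-call site.
- **(A2)** In a self-call, each control argument is the corresponding parameter plus a constant. Each pointer argument is the corresponding parameter p, or a variable q bound by `q = p ⊞ n` for a constant n.
- **(A3)** A pointer is stored only by a statement `x := s` where s is bound by `alloc` in the same body. No path through a body stores the same s twice.

Pointer arguments may overlap, and alias statements may appear anywhere.

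**Definition 4.2.** An affine program is *bracketed* if:

- **(B1)** On every path, a pointer bound by `x = y ⊞ z` or `x = *y` is last mentioned by the matching statement `alias(x = y ⊞ z)` or `alias(x = *y)`. This is its *closing alias*.
- **(B2)** On a path through a self-call, the last statements that mention pointers are the bindings of the arguments q from (A2), then the call, then the closing aliases of those q.

Further alias statements are allowed before this final block. Figure 1 is bracketed. So are the two- and three-dimensional initialization examples of [1], once their closing aliases are written out.

A *ghost extension* of P duplicates functions and adds control parameters and arithmetic that affect no original variable or branch. It has the same failures and races as P.

For affine P, we use one particular ghost extension P⁺. It has a copy of a function for each sequence of non-self call sites leading to it from `main`. The copy receives the inputs and one counter for each call site in that sequence. A non-self call starts a new counter at 0, and a self-call increments the last counter.

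The program P⁺ is affine, and it is bracketed if P is. Its control parameters determine both the run and the activation within that run.

### 4.2 The Procedure

A *moment* is an activation together with a program point in it. Moments correspond to times and are coded by integer tuples of bounded length.

The moments of a run form a binary tree. The first child of a moment is the next moment of the same activation. The second child of a call is the first moment of the callee.

**Step 1.** Compute Presburger formulas for the moments, their order, and the value of every pointer.

**Step 2.** For a symbolic cell c, label each moment with the vertices and edges of G that concern c. Condition (A3) ensures that a finite alphabet suffices.

**Step 3.** Express races and the set U in monadic second-order logic (MSO) on the labeled tree. For bracketed programs, also select a bounded number of paths that cover the required holders.

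**Step 4.** Translate these MSO formulas into Presburger arithmetic using the next lemma.

**Lemma 4.3.** Label the moments of an affine program from a finite alphabet, by a Presburger-definable function of the moment, the inputs ā, and further integers b̄. For any MSO sentence, the set of (ā, b̄) whose labeled tree satisfies the sentence is effectively Presburger-definable.

### 4.3 Properties of the Procedure

**Theorem 4.4.** For an affine program P, one can compute a Presburger formula Bad that holds exactly for the inputs whose run fails or has a race.

1. If Bad is satisfiable, no ghost extension of P has an ownership typing.
2. Otherwise, P⁺ has an ownership typing that is positive exactly on U. Presburger formulas for its positive slots at every program point can be computed.

**Theorem 4.5.** Let P be a bracketed affine program none of whose runs fails an alias check. Let D ≥ 1 bound the depth of its types, and let V ≥ 1 bound the number of pointer variables in P⁺. The following are equivalent:

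1. Some ghost extension of P is typable.
2. P⁺ is typable with Presburger formulas and with fractions that are multiples of 1/(2DV).
3. Bad is unsatisfiable.

These conditions are decidable, and a derivation as in (2) can be computed when they hold.

Condition (1) allows any ghost parameters, any first-order guards, and any rational fractions. For these programs, therefore, no richer template language can pass the ownership phase where our procedure fails.

## 5 Undecidability

Without ghost parameters, all calls with the same integer arguments share one type. A function called with n at one site and with n+1 at another ties together the runs on different inputs. This is enough to simulate a computation.

**Theorem 5.1.** From a Turing machine M one can compute a bracketed affine program P_M with one input, no recursion, and only integer arrays. All its runs are normal and race-free. Moreover:

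1. If M accepts the empty word, P_M has an ownership typing and is typable with Presburger formulas.
2. If M rejects the empty word, P_M has no ownership typing and is not typable.

Hence typability and the existence of an ownership typing are both undecidable for such programs.

The restriction on nested arrays in Theorem 4.4 cannot simply be dropped either.

**Theorem 5.2.** For programs that satisfy (A1) and (A2) but not necessarily (A3), it is undecidable whether P⁺ has an ownership typing. This holds with one input, depth two, and alias checks that never fail.

## 6 Discussion

*Fractions in unbracketed programs.* Ownership typings are more general than the terms of [1]. Consider a loop that copies the same pointer n times, reads through each copy, and never returns the copies. It has no race, but it needs n positive fractions whose sum is at most 1. No finite set of fractions serves all n. We leave open whether typability with finitely many fractions is decidable for all affine programs with ghost parameters.

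*Scope.* We do not decide refinement inference, and we do not treat branches on array contents. Condition (A3) excludes exchanging row pointers, although exchanging row contents is allowed. The procedure composes quantifier elimination with automata constructions. We claim no practical complexity bound and have not implemented it.

## 7 Related Work

*Fractional ownership.* Fractional permissions are due to Boyland [4]. The systems of [2, 3, 1] combine them with refinements. Fujiwara et al. observe that their templates are incomplete. To our knowledge, neither a decision procedure nor an undecidability result was known for their ownership problem.

*Races and flows.* Terauchi and Aiken [5] proved that a race-freedom condition on execution traces is equivalent to a network-flow property. Terauchi [6] checks concurrent programs for races by linear programming. For flat arrays, the equivalence in Theorem 3.3 is essentially the idea of [5]. We add nested ownership with condition (F3), and the passage from flows on infinitely many runs to one computable typing.

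*Array permissions.* Dohrau et al. [7] infer index-dependent permissions for loops from numerical invariants, and their results can express parity. They prove that the inferred preconditions are sufficient. Their permissions belong to the executing method and are not routed among aliased pointers.

*Affine analysis and logic.* Step 1 adapts Feautrier's last-write analysis [8]. Lemma 4.3 combines tree automata [9] with a closure property of Presburger arithmetic. Closure properties of this kind appear in [11, 12], and we prove the one we need.

*Ghost parameters and undecidability.* Extra integer variables yield relative completeness for higher-order refinement types [13] and for heap encodings [14]. Here they yield decidability. Our reductions use two classical ideas: computation by local constraints in the plane [15], and Conway's piecewise linear iterations [16].

## 8 Conclusion

For affine programs with ghost parameters, ownership can be inferred without templates, because it exists exactly when no run fails or has a race. For bracketed programs with correct alias annotations, the procedure is complete for the ownership phase of the existing type system. Without ghost parameters, no terminating inference procedure is both sound and complete, even in the absence of recursion.

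## A Proofs

### A.1 Proof of Theorem 3.3

**Lemma A.1.** In every flow:

1. Every positive slot is a holder, and no positive input of a junction is stale.
2. Every positive holder other than an allocation has a positive predecessor in G.
3. The total value of the holders of a cell is at most 1 and does not increase after its allocation.

*Proof.* We use induction on time. There are no slots at time 0. Assume that at time t all positive slots are holders and all totals are at most 1.

Suppose step t is `x := y` and writes c. Then x[0] has value 1, so every other holder of c has value 0. By (F3), so does every extension of such a holder. The remaining stale holders have the form x[0κ], and these are inputs of no junction. Thus no positive input is stale. For other steps, there are no stale holders.

By (F1), a positive slot at time t+1 is either an allocation or an output of a junction with a positive input. In the first case, it is the only holder of its cell. In the second case, that input has an edge to it, so it holds the same cell. Summing (F1) over these junctions proves (3). ∎

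A *carrier* for c is a path from the allocation of c to an access that contains every write to c.

**Lemma A.2.** Let G′ be obtained from G by deleting all holders in certain variables at certain times, without deleting an access. Let U′ consist of the vertices on paths of G′ between accesses.

1. If G′ has no race, every path within U′ extends to a carrier in G′.
2. For each cell, take a nonempty finite list of carriers in G′ that covers its holders in U′. Give each holder the proportion of its cell's list that passes through it, and give other slots 0. This is a flow, positive exactly on U′.

*Proof.* (1) Extend the path to accesses at both ends. Since there is no race, we can extend it backward to the allocation. If the last write is later than its end, we can also extend it forward to that write.

The result spans the time of every write to c. At an assignment to c, each holder of c other than the write has no outgoing edge and is not an access. So the path contains every write.

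(2) A carrier has at most one vertex at each time. If it contains an output of a junction other than an allocation, it contains an input of that junction. This gives (F1). Every access is in U′, and every write is on all carriers of its cell. This gives (F2).

For (F3), let h = x[κj] be in U′, and take a path between accesses through h. Accesses have index sequences of length one. Consider the maximal segment around h whose sequences have length at least two, and delete the last index from each of its vertices.

The result is a path of G′. Indeed, each junction between sequences of length at least two remains a junction after this deletion. Also, a prefix of a non-stale holder is not stale.

By the table, the segment is entered by an edge w[j′] → u[0j′], at a step `u := w` or `alias(w = *u)`. Before that step, u[0] is an access, and it has an edge to the first vertex of the shortened path. The segment is left by an edge v[0j′] → w′[j′], at a step `w′ = *v` or `alias(w′ = *v)`. So the last vertex v[0] of the shortened path is an access. Hence x[κ] is in U′. ∎

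*Proof of the theorem.* Suppose there is no race. Apply Lemma A.2 with G′ = G, choosing one carrier through each vertex of the finite set U. This gives a flow that is positive exactly on U.

Conversely, take any flow. Every access other than an allocation is positive. At the time of a write w, no other holder of its cell is positive.

Let h be a later access to that cell. Following positive predecessors from h, by Lemma A.1(2), leads to w.

Let h instead be an earlier access. Then w is an assignment and has value 1. By Lemma A.1(3), the total is 1 at all times from h to w. In particular, h is positive even if it is the allocation. Since nothing is lost, each positive holder in this period is an input of a junction where (F1) is an equality. It therefore has a positive successor. Following these successors from h leads to w. So there is no race.

Finally, every positive holder is reachable from an allocation by Lemma A.1(2). This proves the last claim. ∎

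### A.2 Proof of Proposition 3.2

We use two properties of the system of [1].

First, the ownership premises of its rules are the junctions and side conditions of Section 3.2, with equality in place of (F1). Subsumption lowers ownership pointwise. Premises are checked under the integer refinements of the environment.

Second, the preservation proof [1, Appendix B] follows a given derivation along a run. It maintains that the current values satisfy the integer refinements of the current environment.

(1) At each time, evaluate the ownership terms of the current environment at the current integer values. A dropped variable gets 0. A variable in a suspended activation keeps the value it has in the call rule. At a return, use the output type for parameters and 0 for local variables.

By the second property, every premise can be instantiated at these values. The first property then gives (F1) and (F2), and well-formedness gives (F3).

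(2) Let I_f define the control arguments with which f is called. For a point π of f, let R_π be the conjunction of I_f and the branch conditions leading to π. All runs are normal and finite, so R_π defines exactly the control parameters with which π is reached.

At π, give each pointer the given ownership terms, set to zero outside R_π, with trivial element refinements. By (F3), these types are well formed for all valuations. The input type of f is the one at its entry, with precondition I_f. Its output type is the one at the return selected by the branch conditions.

Keep R_π and the equations defining the control variables in the refinement of one control parameter. These facts survive calls, because only copies are passed. Each premise then concerns only control values that occur in a run, where (F1) and (F2) hold.

It remains to turn the inequalities into equalities.

- For ⊞, a load, or an assignment, first use subsumption to lower each listed input to the sum of its outputs. These sums satisfy (F3).
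- For a call, lower the arguments to the callee's input type.
- For an alias statement, the input sums are at most 1 by Lemma A.1. Raise the outputs to these sums in order of increasing index length. At the shortest length, give the surplus to x. At greater lengths, a positive sum implies a positive sum at the prefix, so give the surplus to an output whose prefix is already positive. This preserves (F3).
- Allocation and null bindings use the types prescribed by their rules.

After each rule, subsumption gives the types at the next point. Integer loads, stores, and allocations also introduce a refinement on cells with positive ownership. We guard it by that positivity and discard it by subsumption. All intermediate terms have Presburger guards, and their values are sums and differences of the given values and 1. ∎

### A.3 Definability

Below, *definable* means effectively definable in Presburger arithmetic. This theory is decidable and has effective quantifier elimination to linear inequalities and congruences [10].

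**Lemma A.3.** For an affine program, the following are definable in terms of the inputs and counters:

1. the moments and their temporal order;
2. up to the first failure, the value of each pointer variable and the cell held by each slot;
3. the set of inputs whose run is normal.

*Proof.* (1) By (A2), every control variable of P⁺ is an affine function of the inputs and counters. A moment occurs exactly when two conditions hold at each level of its call sequence. The branches leading to the self-call are taken at all smaller nonnegative counter values. The branches leading to the next call site, or to the moment's own point, are taken at the given value.

To order two moments, look at the outermost level where they differ. If the counters agree there, the order of points in the body decides, with a call preceding the moments inside it. Otherwise, the moment with the smaller counter is earlier exactly when its point at that level is at or before the self-call.

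(2) Name each block by the moment that allocates it. We use downward induction on the depth d of the variable.

Allocations and nulls are immediate. For `x = *y`, the variable y has depth d+1, as does every pointer through which its cell is assigned. By induction, the last earlier assignment to that cell is definable. If there is none, x is null. Otherwise, by (A3), x points to offset 0 of the block allocated for the stored variable in the assigning activation.

By (A2), a parameter equals the argument of the non-self call, shifted by a constant multiple of the counter. By (A1), every variable of depth d is therefore obtained from an allocation, a null, or a load by boundedly many affine shifts. The cell held by a slot is found by the same last-assignment formulas.

(3) These formulas are correct up to and including the moment of the first failure. So a run is normal exactly when they show no failure at any moment. ∎

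**Lemma A.4.** Let F be a finite monoid, and let g(b̄, t) ∈ F be definable. Then the product g(b̄, l) g(b̄, l+1) ⋯ g(b̄, u) is a definable function of (b̄, l, u).

*Proof.* After quantifier elimination, g is determined by some congruences and by s linear inequalities. Let N be a common multiple of the moduli. For fixed b̄, each inequality changes truth value at most once as t increases.

Hence [l, u] splits into s+1 consecutive, possibly empty, intervals on which all the inequalities are constant. We quantify existentially over the endpoints of such a splitting.

On one of these intervals, g has period N. If its length is hN + j with 0 ≤ j < N, its product is w^h w′. Here w and w′ are the products of the first N and the first j values. Both are products of bounded length, so both are definable. For each w ∈ F, the sequence of powers w^h is ultimately periodic, with computable threshold and period. Thus each of the s+1 factors is definable. ∎

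*Proof of Lemma 4.3.* An MSO sentence on finite labeled binary trees can be converted effectively into a deterministic bottom-up automaton [9]. Let Q be its state set. We show that the state at the first moment of each activation is definable. By (A1), we may treat callees before callers.

Fix a function copy and all its counters except the last, which ranges over some definable interval 0, …, L. Let q(t) be the state for counter value t. Then q(t) = g_t(q(t+1)) for t < L, where g_t is a map from Q to Q.

The map g_t is determined by the path through the body, the labels on that path, and the states of the non-self callees. There are finitely many possibilities, and each is definable. The same data determine q(L), which we regard as a constant map g_L.

So q(t) is the value of the constant map g_t ∘ ⋯ ∘ g_L. This is definable by Lemma A.4, applied to the monoid of maps from Q to Q. The state for `main` decides acceptance. ∎

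### A.4 Proof of Theorem 4.4

Fix a normal run of P⁺ and a cell c. By (A3), each block is stored in at most one cell during the run. So a given variable at a given time has at most one slot that holds c. Simple types determine the length of its index sequence, and the cells along the way are determined backward from c. We may therefore identify a holder of c with a time and a variable.

A variable in a suspended activation has only its self-junctions. Replace its vertices during the call by one *bypass* edge from the call moment to the moment after the return. The edge is present when the variable holds c at the call and is not stale at any time during the call. This preserves paths between vertices of running activations, which include all accesses.

The resulting graph has boundedly many vertices per moment. Each edge joins a moment to one of its children, or joins a callee's last moment to the moment after the call. By Lemma A.3, it is definable which of these vertices and edges are present and which vertices are reads or writes. Use this information as the label of each moment.

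The graph is then MSO-definable in the labeled tree, and so are reachability and temporal order. Hence the existence of a race on c and membership in U are MSO properties. A distinguished vertex can be marked by an additional definable label.

By Lemma 4.3, these properties are definable in the inputs, c, and the vertex. Quantifying over c and adding the failures from Lemma A.3 gives Bad.

Ghost extensions preserve failures and races, so Theorem 3.3 gives (1). For (2), choose a flow that is positive exactly on U for each run of P⁺. The control parameters of P⁺ determine the run and the activation, so this family is uniform. ∎

### A.5 Proof of Theorem 4.5

The implication (2) ⇒ (1) is immediate. For (1) ⇒ (3), soundness and the assumption on alias checks show that all runs are normal. Proposition 3.2(1) and Theorem 3.3 show that they have no race.

For (3) ⇒ (2), fix a run of P⁺ and put K = 2DV.

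**Removing ownership from waiting iterations.** Let q = p ⊞ n be an argument of a self-call. Call p *idle* from just after the binding of q until just before its closing alias. Let G′ be G without the holders in idle variables, and define U′ as in Lemma A.2.

To *follow* a variable means to stay in it, with two exceptions. When it is passed as an argument, we follow the parameter and come back on return. Around a self-call, we move from p to q and back. Following a variable never enters an idle one.

By (B2), no statement mentions p while it is idle. So no access is deleted, and a path between accesses that meets an idle holder stays in p for the whole idle period. During that period, no cell held by this slot or by its prefixes is assigned.

We may therefore follow p instead. The new holders pass through the same cells, so none is stale. Thus G′ connects the same accesses as G, and it has no race.

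**Lemma A.5.** For each cell c, the holders of c in U′ are covered by K carriers in G′.

*Proof.* Let B₀ be the block of c. If B_j is ever stored, let ℓ_j be the unique cell where it is stored, and let B_{j+1} be the block of ℓ_j. These blocks have different depths, so there are at most D of them.

Say that *link j is up* from the store of B_j until the next assignment to ℓ_j. At most 2(D−1) steps change the status of a link. Once c is allocated, a variable pointing into B_j holds c exactly when links 0, …, j−1 are up. Call an instance of a variable *relevant* if it points into some B_j.

The *source* of a variable bound by `y ⊞ z` or `*y` is y. The source of a parameter is the argument at the unique non-self call of its function copy. The source of a relevant instance is relevant. For a load, this holds because B_j is stored only in ℓ_j.

For each program variable x that has a relevant instance, we define a *lane*. It picks one relevant instance of some variable at each time of an interval. The definition is by induction along sources.

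- If x is bound by `alloc`, it has only one relevant instance, because the B_j have different types. The lane follows that instance throughout its scope.
- If x is a parameter or a self-call argument q, its lane is the lane of its source.
- Otherwise, start from the lane of the source y. Whenever a relevant instance of x is bound, move to x, follow it until its closing alias, and move back to y.

By (B2), each excursion in the last case ends before the self-call of its activation, so the excursions are disjoint in time. By (B1), each lies in a period when the lane of y follows y, because the closing alias of x mentions y.

By induction, the lane of x contains each relevant instance of x whenever that instance is live, not idle, and not past its closing alias. A holder past its closing alias has no path to an access. So the lanes, of which there are at most V, cover the holders of c in U′.

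Consider a time interval, after the allocation of c, within which c is not assigned and no link changes status. A lane moves between B_{j+1} and B_j only at a load or an alias check through ℓ_j, and link j is then up. So within the interval, the lane holds c either at all times or at none.

In the first case, none of its steps starts at a stale holder, since that would require assigning c or bringing a link down. The lane is therefore a path of G′ on this interval.

Let w₀, …, w_m be the writes to c in order. The times after w_i, up to and including w_{i+1}, split into at most 2D−1 such intervals. The same holds for the times after w_m. In each of these periods, at most K paths therefore cover the holders of c in U′.

Trim each path so that it starts and ends in U′. It then lies within U′, so it extends to a carrier by Lemma A.2(1). Keep the part of that carrier from w_i to w_{i+1}, or from w_m onward in the last period. Pad each period to exactly K parts, using parts of any carrier. Joining the k-th parts of all periods, for k = 1, …, K, gives the required carriers. ∎

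**Choosing the carriers definably.** In the graph of Section A.4, restricted to G′, MSO can state that K vertex sets are carriers covering the holders of c in U′.

Such a cover also covers the suspended vertices of U′. Indeed, the target of the corresponding bypass edge is in U′, is not an allocation, and has no other incoming edge.

Order the vertices by time and then by variable name. This induces an MSO-definable lexicographic order on K-tuples of vertex sets. Select the least covering tuple, which exists by Lemma A.5.

By Lemma 4.3, for each k ≤ K there is a Presburger formula φ_k saying that a slot holds some cell and lies on exactly k of that cell's selected carriers. By Lemma A.2(2), the terms

φ₁ ⇒ 1/K, φ₂ ⇒ 2/K, …, φ_K ⇒ 1

give an ownership typing of P⁺. The sets of control arguments are definable by Lemma A.3. Proposition 3.2(2) now computes the derivation, and its proof introduces only multiples of 1/K. ∎

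### A.6 Proof of Theorem 5.1

Encode M as a cellular automaton in the usual way, with alphabet Σ, blank □, and rule

C(n+1, i) = δ(C(n, i−1), C(n, i), C(n, i+1)).

We arrange the following:

- C(0, 0) = s₀, and C(n, i) = □ whenever |i| > n.
- A symbol ⊥ occurs exactly when M rejects.
- If M accepts, the rows are eventually constant. In that case, C is Presburger-definable.

**The program.** For each s ∈ Σ ∪ {e}, where e is a new symbol, define a function g_s(m, p) that just returns 0. The function `main(n)` returns at once if n < 0. Otherwise, it executes the following fragments in sequence.

Each fragment of the first three kinds starts with

```
z = alloc (2n+7);  p = z ⊞ (n+3);  x1 = p ⊞ 0;  x2 = p ⊞ 0;  x3 = p ⊞ 0;
```

and ends with the closing aliases of its derived pointers, in reverse order of binding. We write `merge` for `alias(x1 = x2 ⊞ 0); alias(x1 = x3 ⊞ 0)`.

(I) One fragment:

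```
g_e(n, x1);  g_e(n, x2);  g_e(n, x3)
```

(II) One fragment for each (s, m, j) among (s₀, 0, 0), (□, n, ±(n+1)), and (□, n, ±(n+2)):

```
g_s(m, x1);  g_s(m, x2);  g_s(m, x3);  merge;  y = x1 ⊞ j;  y := 0
```

(III) One fragment for each a, b, c ∈ Σ, with d = δ(a, b, c):

```
g_d(n+1, x1);  g_e(n, x2);  g_e(n, x3);  merge;
y1 = x1 ⊞ 1;  y2 = x1 ⊞ 0;  y3 = x1 ⊞ (-1);
g_a(n, y1);  g_b(n, y2);  g_c(n, y3)
```

(IV) One fragment:

```
z = alloc 0;  g_⊥(n, z)
```

The program is affine and bracketed, and all its runs are normal. Each cell has at most one access after its allocation, and a path through x1 connects the two. So there is no race.

**If M rejects.** Suppose there is an ownership typing or a derivation. By Definition 3.1 or Proposition 3.2(1), every run has a flow in which the value of p[i] at the return of g_s(m, p) is one fixed function u_s(m, i).

By (F1), an argument has at least this value before such a call and at most this value after it. The four kinds of fragment therefore give, for all n ≥ 0 and all i:

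1. u_e(n, i) ≤ 1/3.
2. u_s(m, j) ≥ 1/3 for the triples listed in (II).
3. u_a(n, i−1) + u_b(n, i) + u_c(n, i+1) ≤ u_d(n+1, i) + 2u_e(n, i).
4. u_⊥(n, i) = 0.

We claim that u_{C(n,i)}(n, i) ≥ 1/3 whenever |i| ≤ n+2. For n = 0, this is (2). For row n+1 and |i| ≤ n+1, the induction hypothesis with (1) and (3) gives a value of at least 1 − 2/3. The four remaining positions are blank and are covered by (2).

Since ⊥ occurs at some position with |i| ≤ n, the claim contradicts (4).

**If M accepts.** Let u_s(m, i) = 1/3 if |i| ≤ m+2 and C(m, i) = s. Let u_e(m, i) = 1/3 if |i| ≤ m+3. All other values are 0. Use u_s throughout the body of g_s.

In `main`, give each x_k exactly what its call requires. The allocation suffices, since each requirement is at most 1/3 and vanishes for |i| > n+3. At `merge`, collect everything in x1.

In (II), x1 then has value 1 at index j, which permits the write. In (III), give each y_k what its call requires. This is possible because (3) holds:

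- If its left side is 1, then a, b, c are the true neighbors and its right side is 1.
- Otherwise, its left side is at most 2/3 and vanishes for |i| > n+3, so it is at most 2u_e(n, i).

Fragment (IV) requires nothing, since u_⊥ = 0. Discard all ownership before the closing aliases. This is an ownership typing given by terms with Presburger guards, so P_M is typable by Proposition 3.2(2).

The sets of machines that accept and that reject the empty word are recursively inseparable. Both problems are therefore undecidable. ∎

### A.7 Proof of Theorem 5.2

Take a deterministic two-counter machine with at least two states, and assign a distinct prime p_q > 5 to each state q. Code state q with counters k and l by any number p_q 2^k 3^l 5^h. Let m₀ code the initial configuration, and let W = 6∏p_q.

The residue j of a code modulo W determines the state and which counters are zero. A step therefore multiplies the code by a rational ρ_j whose denominator divides both W and j. By including a power of 5, we make ρ_j > 1.

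Let J consist of the residues that show a halting state or do not show exactly one state. For j ∉ J, put

g(Wt + j) = ρ_j(Wt + j).

This is an affine function of t with integer coefficients, and g(m) > m for every m ≥ 0 where it is defined. The orbit of m₀ reaches a residue in J exactly when the machine halts.

Choose an integer E ≥ 1 that bounds every ρ_j. On input N < m₀, the program returns at once. Otherwise, it does the following.

1. It allocates a row s of length 1 and an array A of EWN null pointers.
2. It stores s in every A[m] whose index has residue outside J.
3. For m = WN−1 down to 0, with residue outside J, it copies the pointer A[g(m)] to A[m].
4. It loads A[m₀] and reads through the result.

Each loop handles W consecutive indices per self-call and passes its pointers unchanged. So (A1) and (A2) hold. Every access to A uses a temporary pointer A ⊞ z, followed immediately by its closing alias. No alias check fails, and every access to A is in bounds.

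At step 4, A[m₀] is null exactly when the orbit reaches a residue in J with all earlier terms below WN. If the machine halts, the run fails for large N, so P⁺ has no ownership typing.

If the machine does not halt, every run is normal. For a cell of A, one path contains all its accesses: it follows A and enters each temporary that accesses that cell.

The single cell of s has two accesses, its allocation and the final read. The stores and loads that carry the pointer to A[m₀] give a path between them. No holder on this path is stale, since each cell of A that it uses is not assigned between the relevant store and load.

So no run has a race, and Theorem 3.3 gives a flow on every run. These flows form an ownership typing of P⁺, because its control parameters identify each activation. ∎
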